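# Averaging Greedy Regression Trees: Depth, Model Combination and the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted sample average of the fitted values of a greedy regression tree. Suppose that the outcome is binary, that there is one regressor with a density bounded above and below, that the conditional mean has Hölder smoothness $s>0$, and that the weights have bounded variation. We show that the worst-case error at depth $K$ has exact order $K^{-(s+1/2)}$, for all $K$ up to a small multiple of $(n/\log n)^{1/(2s+1)}$. At depth $n^\kappa$ with $\kappa>1/(2s+1)$ the error has order $n^{-1/2}$. The average is then asymptotically normal and efficient if the conditional mean is not constant on any interval. The lower bound also holds for every bounded combination of a polynomial regression of fixed degree with polynomially many trees, each grown on a resample whose size is proportional to $n$. With two or more regressors, over the same range of depths, the worst-case error of these combinations stays bounded away from zero.

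# 1 Introduction

A fitted demand model is often used through its averages, such as the purchase rate of a group of consumers or the predicted sales in a set of stores. Bajari, Nekipelov, Ryan and Yang (2015), henceforth BNRY, argue that such averages converge at the parametric rate even when the machine learning fit converges slowly. They analyze trees with a fixed number of splits. They suggest that choosing the number of trees and splits from the data may improve the rates, and they combine several fits by regression. In this paper, we determine how far these devices can go for greedy trees when the target is a weighted average of the true conditional mean.

Our first result concerns one regressor and a conditional mean of smoothness $s$. The worst-case error of the averaged tree is $K^{-(s+1/2)}$ until the depth $K$ approaches $n^{1/(2s+1)}$. For a Lipschitz conditional mean, the error is $K^{-3/2}$ and the critical depth is $n^{1/3}$. At the customary depth of order $\log n$, the error is only a negative power of $\log n$. By contrast, a tree that always splits at the median reaches the parametric rate at depth $\frac12\log_2 n$.

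Our second result is that this threshold is sharp as a power of $n$. At depth $n^\kappa$ with $\kappa>1/(2s+1)$, the average over the estimation sample converges at rate $\sqrt n$, with no logarithmic loss. If the conditional mean has no flat piece, the average is also normal and efficient. This recovers the conclusion of BNRY's Theorem 3 for a single tree with known weights. It requires no balance condition on the splits, no sample splitting and no bias correction.

Our third result is that model combination cannot lower the threshold. We construct a conditional mean for which every tree spends all of its depth on thin slices near the boundary. All of the trees are then constant on the same central region, and so is any function of their predictions. This covers bagging, random forests and stacking, provided that there are polynomially many trees and the resamples have size proportional to $n$. With two or more regressors, the construction hides a signal of constant size. In the one-regressor case we also give a single data-generating process, independent of $n$ and $K$, that nearly attains the worst-case exponent for convex combinations of trees.

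Section 2 sets up the estimators. Section 3 discusses earlier work and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

# 2 Model

## 2.1 Weighted Averages

We observe $n$ independent copies $(x_i,d_i)$ of $(X,D)$, where $X\in[0,1]^p$ and $D\in\{0,1\}$. Let $\theta(x)=E[D\mid X=x]$. For a known weight function $w$ and a fit $\widehat\theta$, the target and the estimator are

$$\alpha=E[w(X)\theta(X)],\qquad \widehat\alpha=\frac1n\sum_{i=1}^n w(x_i)\widehat\theta(x_i). \tag{1}$$

These correspond to equations (12) and (13) of BNRY.

Fix $s>0$ and let $r=\lceil s\rceil-1$. The class $H^s$ consists of functions whose derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are Hölder with exponent $s-r$ and constant one.

**ASSUMPTION 1** *Suppose that*

*(i) $p=1$, and $X$ has a density between $f_0$ and $1/f_0$ on $[0,1]$, for a fixed $f_0\in(0,1]$;*

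*(ii) $\theta\in H^s$;*

*(iii) $|w|\le1$, and the total variation of $w$ is at most one.*

The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $n$ or $K$.

## 2.2 Regression Trees

A node is a box $A$. Write $N_A$ for its number of observations and $\bar d_A$ for their mean outcome. Cutting $A$ along a coordinate into $Q$ and $Q'$ lowers the residual sum of squares by $T^2$, where

$$T=\left(\frac{N_QN_{Q'}}{N_A}\right)^{1/2}|\bar d_Q-\bar d_{Q'}|. \tag{2}$$

We set $T=0$ if a side is empty. A greedy tree takes a cut that maximizes $T$ and predicts by the mean in each leaf (Breiman et al., 1984). Ties, and the position of a cut between adjacent observations, may be settled in any way.

*The tree of depth $K$* is grown on the whole sample. It splits every node of depth less than $K$ in which the outcomes are not all equal.

## 2.3 Bagging, Random Forests and the Combined Model

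Fix $\mu\in(0,1]$, $\beta>0$, $M\geq1$ and an integer $q\ge0$.

A *component tree* is a greedy tree of depth at most $K$, grown on $m\in[\mu n,n]$ draws. The draws are made with or without replacement from a training set of at least $\mu n$ observations. The training set and the draws are chosen independently of the data. At each node, any nonempty set of coordinates may be offered for splitting. The tree may be stopped early or pruned by any rule.

A *combined model* is a fit of the form

$$\widehat\theta(x)=\Psi\big(\widehat\theta_1(x),\dots,\widehat\theta_B(x)\big)+\pi(x),\qquad \sup_x|\widehat\theta(x)|\le M. \tag{3}$$

Here $\widehat\theta_1,\dots,\widehat\theta_B$ are $B\le n^\beta$ component trees, and $\pi$ is a polynomial of degree at most $q$. Both $\Psi$ and $\pi$ may depend on the data in any way.

This class contains the tree of depth $K$, bagged trees and random forests. It also contains their bounded linear combinations with least squares, stepwise, stagewise, LASSO and linear support vector fits on a fixed set of polynomial terms.

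# 3 Tree Depth and Rates of Convergence

Conditions under which a nonparametric fit can be plugged into an average are studied by Newey (1994) and Bickel and Ritov (2003). Lin and Han (2022) treat imputation by forests as part of a theory of regression-adjusted estimators. For a single split, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) develop cube-root asymptotics.

For greedy trees of growing depth, the closest general bound is due to Klusowski and Tian (2024). For additive models of bounded variation they bound the mean squared error by $1/K+2^K/n$, up to logarithmic factors in the second term. By the Cauchy–Schwarz inequality this gives $K^{-1/2}$ for a weighted average, and it says nothing beyond logarithmic depth. They also give an example with training error of order at least $K^{-2}$. Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates by assuming that each node admits a sufficient decrease in impurity. That assumption does not hold uniformly over $H^s$. Xu, Cai and Tan (2026) study how the stopping rule affects pointwise rates.

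Several failures of greedy splitting are known. Biau, Devroye and Lugosi (2008) construct a distribution on which greedy trees keep removing thin strips. Klusowski (2019) studies unbalanced splits for sinusoids, and Fryzlewicz (2014) discusses how binary segmentation misses closely spaced changes. Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2025) derive pointwise and uniform lower bounds from end cuts caused by noise. Tan, Klusowski and Balasubramanian (2024) derive lower bounds from interactions without marginal signal. Our examples use the mechanisms of thin strips and hidden interactions. We are not aware of an earlier sharp rate, or a depth threshold, for the average in Equation 1.

Throughout this section Assumption 1 holds and the sample is sorted so that $x_1<\dots<x_n$. Constants depend only on $s$ and $f_0$ unless we say otherwise.

**Reduction to partial sums** Let $\widetilde\alpha=n^{-1}\sum_i w(x_i)d_i$, so that $E|\widetilde\alpha-\alpha|\le n^{-1/2}$. For a node $A$ with $N$ observations, let $U_A(k)$ be the sum of $d_i-\bar d_A$ over its first $k$ observations. Put $\|U_A\|=\max_k|U_A(k)|$. The statistic for the cut after observation $k$ is

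$$|U_A(k)|\left(\frac{N}{k(N-k)}\right)^{1/2}.$$

We write $T_A$ for its maximum over $k$.

**LEMMA 1** *For any tree fitted to the whole sample,*

$$|\widehat\alpha-\widetilde\alpha|\le\frac1n\max_{A\text{ a leaf}}\|U_A\|. \tag{4}$$

*Moreover, $\|U_A\|\le N_A$, and $\|U_A\|\le T_{A'}\sqrt{N_{A'}}$ for every ancestor $A'$ of $A$.*

*Proof:* Within a leaf, let $w_k$ be the weight of its $k$-th observation. Summation by parts gives

$$\sum_k w_k(d_k-\bar d_A)=\sum_{k<N}U_A(k)(w_k-w_{k+1}).$$

Summing over the leaves and using the bound on the variation of $w$ proves Equation 4. The bound $\|U_A\|\le N_A$ is immediate.

If $A$ consists of observations $j+1,\dots,j+N$ of $A'$, then

$$U_A(k)=U_{A'}(j+k)-(1-k/N)\,U_{A'}(j)-(k/N)\,U_{A'}(j+N).$$

Hence $\|U_A\|\le2\|U_{A'}\|\le T_{A'}\sqrt{N_{A'}}$. *Q.E.D.*

For the tree that splits at the median, Equation 4 gives an error of order $2^{-K}$, as claimed in the introduction. For the greedy tree, we will show that every deep leaf either is small or has an ancestor with a small value of $T$.

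**Short cuts** Put $\xi_i=d_i-\theta(x_i)$ and $S_i=\xi_1+\dots+\xi_i$, with $S_0=0$. Given the regressors, the $\xi_i$ are independent, have mean zero, and each lie in an interval of length one.

Let $k_0=\lceil C\log n\rceil$ with $C$ large, and let $\mathcal E$ be the event that

$$c\,\frac kn\le x_{i+k}-x_i\le C\,\frac kn\quad(k\ge k_0),\qquad |S_{i+k}-S_i|\le\sqrt{2k\log n}\quad(k\ge1), \tag{5}$$

for all admissible $i$ and $k$. The Chernoff and Hoeffding bounds give $P(\mathcal E)\ge1-Cn^{-2}$.

The next lemma is where smoothness enters. Inequalities for polynomials are used for a related purpose by Mazumder and Wang (2023).

**LEMMA 2** *There are an integer $R\geq 2$ and a constant $C_0$ such that the following holds on $\mathcal E$ for large $n$. Suppose that the greedy cut of a node $A$ separates $k\le N_A/(2R)$ observations from one end. Let $\nu$ be the largest absolute partial sum of the $\xi_i$ over the first $Rk$ observations counted from that end. Then*

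$$T_A\le C_0\left(\frac{\nu}{\sqrt k}+\frac{k^{s+1/2}}{n^s}+1\right). \tag{6}$$

*Proof:* Number the observations from the end in question, and put $H=Rk$. Let $J$ be the interval spanned by the first $H$ observations. On $J$, write $\theta-\bar d_A$ as a polynomial $P$ plus a remainder bounded by $\rho$, as follows.

If $k\ge k_0$, use a Taylor polynomial of degree $r$, so that $\rho\le C(Rk/n)^s$. If $k<k_0$, take $P$ constant, so that $\rho\le C(Rk_0/n)^{\min(s,1)}$. In that case $\rho\sqrt k\le1$ for large $n$.

We claim that

$$\sup_J|P|\le\frac{C_1}{H}\max_{j\le H}\Big|\sum_{i\le j}P(x_i)\Big|, \tag{7}$$

where $C_1$ does not depend on $R$ once $R$ is large. This is clear for constant $P$.

Otherwise, Markov's inequality for polynomials gives $\sup_J|P'|\le2r^2\sup_J|P|/|J|$. So on some subinterval of length $|J|/(4r^2+1)$, the polynomial keeps its sign and is at least half of $\sup_J|P|$ in absolute value. By Equation 5, this subinterval contains at least $c'H$ consecutive observations, where $c'$ does not depend on $R$, provided that $R\ge1/c'$. The sum of $P(x_i)$ over these observations is a difference of two partial sums. This proves Equation 7.

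Since the cut is optimal, $|U_A(j)|\le T_A\sqrt H$ for all $j\le H$. Equation 7 therefore gives

$$\sup_J|P|\le\frac{C_1}{H}\big(T_A\sqrt H+\nu+H\rho\big).$$

At the chosen cut,

$$T_A\sqrt{k/2}\le|U_A(k)|\le k\sup_J|P|+k\rho+\nu\le\frac{C_1}{\sqrt R}\,T_A\sqrt k+C(\nu+k\rho).$$

Fix $R\ge8C_1^2$. The first term on the right is then at most half of the left side, and Equation 6 follows. *Q.E.D.*

Consider the path from the root to a leaf. Each step discards one side of a cut. We call the step *short* if it discards at most a fraction $1/(2R)$ of the observations in the current node. The discarded sides are disjoint, so a path with many short steps must contain one that discards very few observations.

**THEOREM 1** *Suppose that Assumption 1 holds. For all $n\ge2$ and $K\ge1$, the tree of depth $K$ satisfies*

$$E|\widehat\alpha-\alpha|\le C\left(K^{-(s+1/2)}+\sqrt{\frac{\log n}{n}}\right).$$

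*Proof:* We may assume that $n$ is large, and we work on $\mathcal E$. A leaf of depth less than $K$ has $U_A=0$, so consider a leaf $A$ of depth $K$.

If at least $K/2$ steps on its path are not short, then

$$\|U_A\|\le N_A\le n\Big(1-\frac1{2R}\Big)^{K/2}\le CnK^{-(s+1/2)}.$$

Otherwise some short step, taken at an ancestor $A'$, discards $k\le2n/K$ observations. Equations 5 and 6 give

$$T_{A'}\le C\big(\sqrt{\log n}+\sqrt n\,K^{-(s+1/2)}\big).$$

In both cases, Lemma 1 bounds $|\widehat\alpha-\widetilde\alpha|$ by the stated quantity. The complement of $\mathcal E$ contributes $O(n^{-2})$. *Q.E.D.*

**Cuts caused by noise** The logarithm in Theorem 1 comes from bounding the noise at every step by its largest possible value. To remove it, we show that large noise increments cannot follow each other for long. Kahane's construction of slow points of Brownian motion rests on a related sparsity of large increments (Kahane, 1985).

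Call a set of indices $\{a+1,\dots,a+k\}$ *$u$-fast* if

$$\max\big\{|S_i-S_{i'}|:\ i,i'\in[a-Rk,\,a+Rk]\cap[0,n]\big\}\ge u\sqrt k.$$

A *chain* is a sequence of such intervals of indices, each beginning immediately after the previous one ends. Their lengths are unrestricted.

**LEMMA 3** *For every $\gamma\in(0,1)$ there is a constant $u$ such that, for large $n$ and with probability at least $1-n^{-2}$, every chain of $u$-fast intervals has fewer than $n^\gamma$ members.*

*Proof:* Condition on the regressors. Give the interval $\{a+1,\dots,a+k\}$ the *level* $j=\lfloor\log_2k\rfloor$ and the *position* $z=\lfloor a/2^j\rfloor$. If it is $u$-fast, then $S$ oscillates by at least $u2^{j/2}$ on

$$\big[(z-2R)2^j,\ (z+1+2R)2^j\big]\cap[0,n].$$

Call the pair $(j,z)$ *bad* when such an oscillation occurs.

The maximal form of Hoeffding's inequality shows that a pair is bad with probability at most $\eta=2e^{-u^2/(10R)}$. At a fixed level, positions that are at least $5R$ apart give independent events. Hence, if $\eta<1$, any $\ell$ specified positions at one level are all bad with probability at most $\eta^{\ell/(5R)}$.

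Suppose that a chain has at least $n^\gamma$ members, of which $N_j$ have level $j$. Choose $j$ to maximize $N_j2^{\gamma j/2}$, and put $\ell=N_j$. Then

$$\ell\ge\ell_0:=\frac{n^{\gamma/2}}{1+\log_2n},\qquad N_{j+i}\le\ell\,2^{-\gamma i/2}\quad\text{for every integer } i. \tag{8}$$

The members of level $j$ have distinct positions $z_1<\dots<z_\ell$. We show that there are few possibilities for these positions.

Put $g_t=z_{t+1}-z_t$. Consider the members from the $t$-th one of level $j$ up to, but excluding, the next one of level $j$. If their levels are $j+i_1,j+i_2,\dots$, then

$$g_t\le1+\sum_l2^{i_l+1}\le\prod_l\big(1+2^{i_l+1}\big).$$

Taking logarithms and using Equation 8,

$$\sum_{t<\ell}\log g_t\le\ell\,G,\qquad G:=\sum_{i\in\mathbb Z}2^{-\gamma i/2}\log\big(1+2^{i+1}\big)<\infty.$$

The number of sequences of positive integers $g_1,\dots,g_{\ell-1}$ that satisfy this inequality is at most

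$$e^{2G\ell}\Big(\sum_{g\ge1}g^{-2}\Big)^{\ell-1}\le\big(2e^{2G}\big)^\ell.$$

There are at most $n^2$ choices of $j$ and $z_1$. Choose $u$ so large that $2e^{2G}\eta^{1/(5R)}\le e^{-1}$. A union bound shows that such a chain exists with probability at most $n^2\sum_{\ell\ge\ell_0}e^{-\ell}$. This is less than $n^{-2}$ for large $n$. *Q.E.D.*

The lemma holds for all chains at once. It therefore applies to those selected by the tree, however the selection depends on the data.

**THEOREM 2** *Suppose that Assumption 1 holds and that $K\ge n^\kappa$ for a fixed $\kappa>1/(2s+1)$. Then the tree of depth $K$ satisfies*

$$E|\widehat\alpha-\alpha|\le C_\kappa\,n^{-1/2},$$

*where $C_\kappa$ depends only on $\kappa$, $s$ and $f_0$.*

*If, in addition, the distribution of $(X,D)$ and the function $w$ are fixed, and $\theta$ is not constant on any interval, then $\widehat\alpha=\widetilde\alpha+o_p(n^{-1/2})$ and*

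$$\sqrt n\,(\widehat\alpha-\alpha)\xrightarrow{d}N\big(0,\operatorname{Var}(w(X)D)\big).$$

*Proof:* Choose $\gamma\in(0,1)$ with $\gamma<\kappa-1/(2s+1)$. Work on the intersection of $\mathcal E$ with the event of Lemma 3, and put $u'=C_0(u+2)$. We claim that, for large $n$, every leaf of depth $K$ has an ancestor $A'$ with $T_{A'}\le u'$.

Suppose that this fails for some leaf. Call a step on its path *exceptional* if it is not short, or if it discards more than $n^{2s/(2s+1)}$ observations. There are at most

$$F=C\log n+n^{1/(2s+1)}$$

exceptional steps. At every other step $k^{s+1/2}\le n^s$, so Equation 6 forces $\nu>u\sqrt k$. The discarded interval is then $u$-fast.

The intervals discarded on the left are adjacent to each other, and so are those discarded on the right. The exceptional steps break these two sequences into at most $F+2$ chains. Hence $K\le F+(F+2)n^\gamma$. This contradicts $K\ge n^\kappa$ for large $n$, and the claim follows.

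Lemma 1 now gives $|\widehat\alpha-\widetilde\alpha|\le u'/\sqrt n$ outside an event of probability $O(n^{-2})$. This proves the first statement.

For the second statement, let $f$ be the density of $X$ and define

$$\Phi(a,b)=\max_{a\le t\le b}\left|\int_a^t\big(\theta(x)-E[D\mid a\le X\le b]\big)f(x)\,dx\right|.$$

Fix $\delta>0$. On the compact set of intervals with probability at least $\delta$, the function $\Phi$ is continuous and strictly positive. The law of large numbers holds uniformly over intervals. So there is $c_\delta>0$ such that, with probability tending to one, every node with at least $2\delta n$ observations has $\|U\|\ge c_\delta n$.

An ancestor with $T_{A'}\le u'$ has $\|U_{A'}\|\le u'\sqrt n/2$. Therefore, with probability tending to one, all such ancestors have $N_{A'}<2\delta n$. Lemma 1 gives $|\widehat\alpha-\widetilde\alpha|\le u'\sqrt{2\delta/n}$. Since $\delta$ is arbitrary, the expansion follows, and the central limit theorem applies to $\widetilde\alpha$. *Q.E.D.*

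The limiting variance is the nonparametric efficiency bound for $\alpha=E[w(X)D]$. By Equation 4, both theorems remain true if nodes with $o(\sqrt n)$ observations are left unsplit.

# 4 Lower Bounds for Model Combination

In this section $X$ is uniform on $[0,1]^p$. Constants may also depend on $p$, $\mu$, $\beta$, $q$ and $M$. We put $\epsilon_n=\sqrt{(\log n)/n}$.

## 4.1 The Splitting Criterion in a Resample

Write $|Q|$ for the volume of a box $Q$ and $\bar\theta_Q$ for the mean of $\theta$ over it. For a cut into $Q$ and $Q'$, define

$$\tau=\min(|Q|,|Q'|)^{1/2}\,|\bar\theta_Q-\bar\theta_{Q'}|.$$

**LEMMA 4** *With probability at least $1-1/n$, the following holds in all $B$ resamples. Every cut of every box satisfies*

$$\frac\tau2-C\epsilon_n\le\frac{T}{\sqrt m}\le2\tau+C\epsilon_n, \tag{9}$$

*and every box $Q$ with $|Q|\ge C\epsilon_n^2$ satisfies $|\bar d_Q-\bar\theta_Q|\le C\epsilon_n/\sqrt{|Q|}$.*

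*Proof:* Let $P^*$ denote the empirical mean in one resample. We first show that, with probability at least $1-n^{-\beta-1}$,

$$\big|P^*(\phi\mathbf 1_Q)-E[\phi\mathbf 1_Q]\big|\le C\big(\epsilon_n\sqrt{|Q|}+\epsilon_n^2\big) \tag{10}$$

for all boxes $Q$ and for $\phi\in\{1,D\}$.

For an independent sample of size at least $\mu n$, apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/n$. Any other box lies between two grid boxes whose volumes differ by at most $2p/n$. This covers the training set and draws without replacement. For draws with replacement, apply Bernstein's inequality again, conditionally on the training set. Boxes cut out at most $(n+1)^{2p}$ subsets of that set. This proves Equation 10, and a union bound covers the $B$ resamples.

If $|Q|\ge C_2\epsilon_n^2$ with $C_2$ large, Equation 10 gives $|Q|/2\le N_Q/m\le2|Q|$ and the stated bound on $\bar d_Q$. The quantity $N_QN_{Q'}/N_A$ lies between half of the smaller count and the smaller count. This proves Equation 9 when both volumes are at least $C_2\epsilon_n^2$.

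Otherwise, $\tau\le C\epsilon_n$ and $T/\sqrt m\le(\min(N_Q,N_{Q'})/m)^{1/2}\le C\epsilon_n$, so Equation 9 holds again. *Q.E.D.*

## 4.2 A Signal That No Tree Reaches

Choose a nonzero smooth function $g$, supported in $[1/3,2/3]$, that is orthogonal to all polynomials of degree at most $q$. A derivative of order $q+1$ of a smooth bump will do. Scale $g$ so that its supremum norm and total variation are at most one. Let

$$w(x)=\prod_{j=1}^pg(x(j)),$$

where $x(j)$ is the $j$-th coordinate of $x$. For a large constant $L$, put $h=1/(4LK)$ and

$$\theta(x)=\frac12+c_1h^s\sum_{j=1}^p\cos\frac{x(j)}h+\eta\,w(x),\qquad \eta=\begin{cases}c_1h^{s+1/2}/100,&p=1,\\ c_1,&p\ge2.\end{cases} \tag{11}$$

For a small constant $c_1>0$, independent of $h\le1$, this function belongs to $H^s$ and takes values in $[1/4,3/4]$.

The cosine terms contribute almost nothing to $\alpha$. Their role is to offer a profitable cut near the boundary of every large node. The last term determines $\alpha$, but it is never profitable enough to attract a cut.

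**THEOREM 3** *Fix $s>0$ and $p\ge1$. There are constants $c,c'>0$ and $L$ such that the following holds for large $n$ and*

$$1\le K\le c\,(n/\log n)^{1/(2s+1)}.$$

*Under Equation 11, with probability at least $1-1/n$, every combined model satisfies $\int w\widehat\theta=0$, whereas*

$$\alpha\ge c'K^{-(s+1/2)}\ \text{ if } p=1,\qquad\alpha\ge c'\ \text{ if } p\ge2.$$

*Moreover, $|\widehat\alpha-\alpha|\ge\alpha/2$ with probability tending to one, uniformly over these depths and over combined models.*

*Proof:* Work on the event of Lemma 4. Let $A$ be a node containing $Z=[1/4,3/4]^p$. Fix a coordinate, and let $[a,b]$ be the side of $A$ in that coordinate. The cross-section of $A$ has volume $v\in[2^{1-p},1]$. We compare the cuts along this coordinate.

The cosine terms in the other coordinates have the same mean on both sides of a cut. If $p\ge2$, the term $\eta w$ has mean zero on both sides, because $g$ integrates to zero in an uncut coordinate. If $p=1$, that term changes $\tau$ by at most $2\eta$. Finally, the mean of $c_1h^s\cos(t/h)$ over an interval of length $\lambda$ is at most $2c_1h^{s+1}/\lambda$ in absolute value.

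It follows that a cut with both sides of length at least $Lh$ has

$$\tau\le\sqrt v\,c_1h^{s+1/2}\left(\frac4{\sqrt L}+\frac1{50}\right). \tag{12}$$

On the other hand, there is a point $t\in[a+\pi h,\,a+3\pi h]$ with $|\sin(t/h)-\sin(a/h)|\ge1$. Put $\lambda=t-a$. To the left of $t$, the cosine term has mean at least $c_1h^{s+1}/\lambda$ in absolute value. To the right, its mean is at most $6c_1h^{s+1}$ in absolute value, because that side has length at least $1/3$. Since $(3\pi)^{-1/2}>1/4$ and $h\le1/(4L)$, for large $L$ this cut has

$$\tau\ge\sqrt v\,c_1h^{s+1/2}\left(\frac14-\frac1{50}\right). \tag{13}$$

For large $L$, half of the bound in Equation 13 exceeds twice the bound in Equation 12 by a constant multiple of $h^{s+1/2}$. If $c$ is small, this difference exceeds the error terms in Equation 9. The best cut along the coordinate therefore has a side of length less than $Lh$. This is true for every coordinate, so it does not matter which coordinates are offered.

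Each cut of a node containing $Z$ thus moves one of its faces by less than $Lh$. Since $KLh=1/4$, induction shows that every component tree has a leaf containing the support of $w$. On $[1/3,2/3]^p$, the combined model in Equation 3 is then a polynomial of degree at most $q$. Hence $\int w\widehat\theta=0$.

We next compute $\alpha$. If $p\ge2$, the cosine terms integrate to zero against $w$, and $\alpha=c_1\int w^2$. If $p=1$, integration by parts gives

$$\alpha=\frac{c_1}{100}\,h^{s+1/2}\int g^2+O(c_1h^{s+1}).$$

The first term dominates for large $L$. This proves the bounds on $\alpha$.

Finally, the polynomial that equals $\widehat\theta$ on $[1/3,2/3]^p$ is bounded by $M$ there, so its coefficients are bounded. Each monomial of degree at most $q$, multiplied by $w$, has expectation zero and a sample mean of order $O_p(n^{-1/2})$. Thus $\widehat\alpha=O_p(n^{-1/2})$ uniformly. Since $\alpha$ is at least a constant multiple of $\epsilon_n$, the last statement follows. *Q.E.D.*

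For $p=1$, the example satisfies Assumption 1, and the tree of depth $K$ is itself a combined model. Theorems 1 and 3 therefore match.

**COROLLARY 1** *For large $n$ and $1\le K\le c\,(n/\log n)^{1/(2s+1)}$, the tree of depth $K$ satisfies*

$$\sup E|\widehat\alpha-\alpha|\asymp K^{-(s+1/2)},$$

*where the supremum is over all distributions and weights that satisfy Assumption 1. No combined model with trees of depth at most $K$ has a worst-case error of smaller order.*

The weight function in the lower bound is infinitely differentiable and does not depend on $n$ or $K$. Smoother weights therefore do not improve the rate.

## 4.3 A Fixed Data-Generating Process

The function in Equation 11 changes with $K$. We now let the wavelength shrink as $x$ approaches a point $x_0$, so that one function works at all depths.

Let $p=1$, fix a positive integer $b$, and put

$$y=\max(x_0-x,0),\qquad h(y)=y^{b+1}.$$

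Define $\theta(x)=\frac12+\Gamma'(y)$, where

$$\Gamma(y)=c_1h(y)^{s+1}\sin(y^{-b})+c_2h(y)^{s+1/2}y^{1/2} \tag{14}$$

and $\Gamma(0)=\Gamma'(0)=0$. We take $w(x)=\mathbf 1\{x>x_0\}$. The target is thus the probability that a consumer belongs to the segment $x>x_0$ and buys. On that segment the purchase probability is exactly one half.

**THEOREM 4** *For every $s>0$ and $\delta>0$, the constants in Equation 14 can be chosen so that Assumption 1 holds and the following is true for some $c>0$. With probability tending to one, every convex combination of $B\le n^\beta$ component trees of depth at most $K$ satisfies*

$$\widehat\alpha-\alpha\ge c\,K^{-(s+1/2+\delta)},$$

*uniformly over $1\le K\le c\,(n/\log n)^{1/(2s+1+2\delta)}$.*

*Proof:* Take $b\ge(s+1)/\delta$. We then choose, in order, $c_1$ small, $c_2/c_1$ small, $L$ large and $x_0<1/2$ small. Constants may depend on $b$.

Differentiating Equation 14 gives

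$$|\Gamma^{(k+1)}(y)|\le Cc_1h(y)^{s-k}\qquad(0\le k\le r+1).$$

Consider $y'<y$. If $y-y'\le h(y)/2$, use the bound for $k=r+1$ and the mean value theorem. Otherwise use the bound for $k=r$ at both points. In either case, the $r$-th derivative of $\theta$ changes by at most $Cc_1(y-y')^{s-r}$. So for small $c_1$, the function $\theta$ belongs to $H^s$ and takes values in $[1/4,3/4]$.

Work on the event of Lemma 4. Consider a node $[x_0-y,1]$ with $0<y\le x_0$, and write $h=h(y)$. For a subinterval $Q$, put

$$I(Q)=|Q|^{-1/2}\left|\int_Q\Big(\theta-\frac12\Big)\right|.$$

Every cut satisfies $\tau\le I(Q)+I(Q')$. If $Q$ is the shorter side, then also $\tau\ge I(Q)-I(Q')$.

The first term of Equation 14 contributes at most $2c_1h^{s+1}|Q|^{-1/2}$ to $I(Q)$. The derivative of the second term is at most $Cc_2h^{s+1/2}y^{-1/2}$, and it vanishes outside an interval of length $y$. So the second term contributes at most $Cc_2h^{s+1/2}$.

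The right side of any cut either has length at least $1/2$ or has $I=0$. Hence every cut whose left side has length at least $Lh$ satisfies

$$\tau\le C\big(c_1L^{-1/2}+c_2\big)h^{s+1/2}, \tag{15}$$

where we use $Lh\le1/2$, which holds for small $x_0$.

Now choose $y'<y$ such that

$$\pi\le(y')^{-b}-y^{-b}\le3\pi,\qquad|\sin((y')^{-b})-\sin(y^{-b})|\ge1.$$

Then $y-y'\asymp h$ and $h(y')/h=1+O(x_0^b)$. For small $x_0$, the first term of Equation 14 changes by at least $c_1h^{s+1}/2$ between $y'$ and $y$. The cut at $x_0-y'$ therefore has $\tau\ge c\,c_1h^{s+1/2}$, once $c_2/c_1$ and $x_0$ are small.

Compare this with Equation 15 and apply Equation 9. As long as $h^{s+1/2}\ge C_3\epsilon_n$ for a large constant $C_3$, the greedy cut removes less than $Lh$ from the left end of the node.

Let $[x_0-y_k,1]$ be the rightmost node at depth $k$, with $y_0=x_0$. The preceding argument gives $y_{k+1}\ge y_k(1-Ly_k^b)$. If $Lx_0^b\le1/2$, it follows that $y_{k+1}^{-b}\le y_k^{-b}+C$. Hence $y_k\ge cK^{-1/b}$ for $k\le K$, and

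$$h(y_k)^{s+1/2}y_k^{1/2}\ge cK^{-(s+1/2)-(s+1)/b}\ge cK^{-(s+1/2+\delta)}. \tag{16}$$

In the stated range of $K$, the right side exceeds any given multiple of $\epsilon_n$ if the constant in that range is small. Since $y_k\le1$, the requirement $h^{s+1/2}\ge C_3\epsilon_n$ is then met at every step of the induction.

The rightmost leaf of each tree is thus $[x_0-y_k,1]$ for some $k\le K$. By Lemma 4, its fitted value is

$$\frac12+\frac{\Gamma(y_k)}{1-x_0+y_k}+O(\epsilon_n).$$

In Equation 14, the first term is at most $(c_1/c_2)x_0^{b/2}$ times the second in absolute value. For small $x_0$, Equation 16 shows that every tree predicts at least $\frac12+cK^{-(s+1/2+\delta)}$ throughout $(x_0,1]$. The same is true of every convex combination.

Finally, $\alpha=(1-x_0)/2$, and the sample frequency of $(x_0,1]$ is $1-x_0+O_p(n^{-1/2})$. This proves the result. *Q.E.D.*

In particular, consider a bagged tree of depth $O(\log n)$ with polynomially many components. For this one distribution and this one weight function, its average converges more slowly than every power of $n$.

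# 5 Conclusion

We have determined how the accuracy of an averaged greedy tree depends on its depth. Under Assumption 1, the worst-case error is $K^{-(s+1/2)}$ up to depth of order $(n/\log n)^{1/(2s+1)}$. It is of order $n^{-1/2}$ at depth $n^\kappa$ for every $\kappa>1/(2s+1)$. Below the threshold, none of the combined models of Section 2.3 improves on a single tree in the worst case. With two or more regressors, those models are not even uniformly consistent there.

Three limits of the analysis should be noted. First, between the two ranges of depth, Theorem 1 gives the parametric rate only up to a factor $\sqrt{\log n}$. Second, the upper bounds concern one regressor and a single tree averaged over its estimation sample. We do not prove them for forests, or for averages over new observations such as estimates of promotional lift. The lower bound of Theorem 3 does apply to the population average $\int w\widehat\theta$ and to any number of regressors. Third, the lower bounds do not cover boosting, in which later trees are fitted to residuals, or forests grown on a vanishing fraction of the sample.
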